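# Tuning kernel methods with piecewise linear losses by their training error

Claude

*Autonomous unpublished manuscript*

**Abstract** Support vector regression can be tuned by adding a degrees-of-freedom penalty to its training error. We show that no penalty is needed if the training residuals are measured with a suitable second loss function. Consider regression with a convex piecewise linear loss, whose corners are bounded in number and location, and with any convex regularizer. Assume that the noise is i.i.d. with a known positive real-analytic density, that the regression function has a known bound, and that fits are clipped at this bound. Then the training residuals alone select, among $M$ such estimators, one whose total squared error at the inputs is at most $1+\delta$ times the smallest, plus $O(\log M)$. The remainder does not depend on the sample size, the inputs, the kernel or the degrees of freedom. For Gaussian noise the criterion is explicit and the regression function may be unbounded. The density may also be an unknown member of a compact family of symmetric positive analytic densities, at the price of a second-order term.

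**Keywords** Kernel methods · Support vector regression · Quantile regression · Degrees of freedom · Model selection · Oracle inequalities

## 1 Introduction

A regularized kernel method depends on a kernel, a regularization parameter $C$ and often a parameter of the loss, such as the width $\epsilon$ in SVR (Support Vector Regression). The residual sum of squares cannot be used to choose them, because it rewards overfitting. The classical correction is the $C_p$ statistic (Mallows 1973; Stein 1981), which adds $2\sigma^2$ times the degrees of freedom.

Dinuzzo and De Nicolao (2009) obtained the degrees of freedom of kernel regression with a general convex loss from an algebraic characterization of the optimum. For SVR with a strictly positive kernel, their formula counts the marginal support vectors, as in Gunter and Zhu (2007) and Dinuzzo et al. (2007). See Li et al. (2007) for quantile regression. The purpose of these formulas is tuning, but they do not say whether the tuned estimator is nearly as accurate as the best candidate.

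For linear smoothers, this question has a satisfactory answer (Li 1986; Kneip 1994; see also Cauchois et al. 2021). For nonlinear estimators and Gaussian noise, Bellec and Zhang (2021) proved oracle inequalities whose remainders grow with the dimension and with a power of the number of candidates. They require a Lipschitz constant, which for piecewise linear losses depends on the design: already for the vector fitted by the median of $\ell$ data, it is $\sqrt{\ell}$. The guarantees of Bellec and Shen (2022) concern Gaussian designs and smooth losses. Methods that add noise to the data (Oliveira et al. 2024) estimate the risk at a higher noise level. Robust criteria have been proposed, among others, by Cantoni and Ronchetti (2001) and Debruyne et al. (2008). We know of no published tuning rule for SVR that is nearly optimal for every kernel and design.

We give such a rule for convex piecewise linear losses whose corners are bounded in number and location. There are three contributions.

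The first is the existence of *validation losses*. Suppose that the noise has a known positive analytic density, and that the regression function and the clipped fit have a known bound. Then there is a function $\rho$ such that $\sum_i\rho(r_i)$, computed on the *training* residuals, reproduces the squared error of the fit. The discrepancy consists of a term that does not depend on the estimator, a small relative error and a remainder bounded in probability. The same $\rho$ serves all kernels, designs, sample sizes and values of $C$. No moments are required, so Cauchy noise is allowed.

The second is an explicit $\rho$ for Gaussian noise of known variance, valid without any bound on the regression function. It is a smoothed form of $C_p$.

The third is an oracle inequality for $M$ candidates, with leading constant $1+\delta$ and remainder $O(\log M)$, in both of these settings. With an additional second-order term, it extends to an unknown density in a compact symmetric family. By comparison, with only two candidates $C_p$ can lose an amount of order $\ell^{1/3}$ under Gaussian noise, and of order $\ell$ under non-Gaussian noise.

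The starting point is a feature of the characterization of Dinuzzo and De Nicolao (2009). Each coefficient is a function of a pseudo-residual, and this function is flat except at marginal support vectors. Every other response can therefore move within an interval without changing the fit, and its position in that interval is information that the estimator has not used. We turn this observation into an exact product identity. The argument is related to change-of-variable formulas for Gaussian measures (Ramer 1974; Üstünel and Zakai 2000) and to the cyclic vanishing conditions of Privault (2012). The passage from product identities to tail bounds follows Azuma (1967).

Section 2 states the main theorem and proves the product identity. Section 3 treats Gaussian noise, and Sect. 4 derives the tuning rules. The examples of Sect. 5 compare them with $C_p$ and explain the assumptions. Two longer proofs are in the Appendix. Boldface letters are vectors, and $\partial_1,\partial_2$ are partial derivatives of a function of two variables.

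## 2 Validation losses for regularized kernel methods

The inputs $x_1,\dots,x_\ell$ are fixed and arbitrary. The responses are

$$y_i=\mu_i+\xi_i,\qquad i=1,\dots,\ell,$$

where $\boldsymbol\mu$ is unknown and the $\xi_i$ are independent copies of a variable $\xi$ with density $p$.

Let $\Gamma\subset\mathbb R$ be finite. Let $V:\mathbb R\to\mathbb R$ be convex and affine on each component of $\mathbb R\setminus\Gamma$, and let $\Omega:\mathbb R^\ell\to(-\infty,+\infty]$ be proper, convex and lower semicontinuous. Suppose that

$$\sum_{i=1}^{\ell}V(y_i-f_i)+\Omega(\mathbf f)\tag{1}$$

has a minimizer for every $\mathbf y$. We call the minimizer of least Euclidean norm a *$\Gamma$-estimator*.

To obtain kernel methods, absorb $C$ into $V\ge0$. Let $\Omega(\mathbf f)$ be the least value of $\frac12\|g\|_{\mathcal H}^2$ over functions $g$ in a reproducing kernel Hilbert space that, together with an optional parametric bias, take the values $\mathbf f$ at the inputs. A minimizer exists because (1) is then piecewise linear-quadratic and bounded below. For SVR, $\Gamma=\{-\epsilon,\epsilon\}$. For the absolute and quantile losses, $\Gamma=\{0\}$. The definition also allows $\ell_1$ penalties, total variation penalties and convex constraints.

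The estimator *clipped at $B$* is $\bar f_i:=\max\{-B,\min\{f_i,B\}\}$. When there is no clipping, $\bar f_i:=f_i$. Put

$$e_i:=\bar f_i-\mu_i,\qquad r_i:=y_i-\bar f_i=\xi_i-e_i,\qquad R:=\sum_i e_i^2,\qquad d:=\#\{i:r_i\in\Gamma\}.$$

Thus $R$ is the total squared error, and $d$ counts the marginal support vectors. For a function $\rho$, let

$$\Delta_\rho:=\sum_i\rho(r_i)-\sum_i\rho(\xi_i).$$

The second sum is not observable, but it cancels when two estimators are compared.

**Theorem 1** *Let $p$ be positive and real-analytic on $\mathbb R$. Fix $B>0$, $q\ge1$ and $\delta\in(0,1)$. There are a constant $A=A(p,B,q,\delta)$ and, for every $\Gamma\subset[-B,B]$ with at most $q$ points, a bounded smooth function $\rho_\Gamma$ with the following property. For every $\ell$, every $\boldsymbol\mu\in[-B,B]^\ell$, every $\Gamma$-estimator clipped at $B$ and every $x>0$,*

$$P\big(|\Delta_{\rho_\Gamma}-R|>\delta R+Ax\big)\le3e^{-x}.\tag{2}$$

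The assumption on $p$ holds for the Gaussian, logistic and Student laws, for finite Gaussian mixtures, and for any law convolved with a Gaussian. The proof is in the Appendix. It chooses $\rho'$ so that $\rho'(\xi-e)$ is an almost unbiased estimate of $-2e$, even when one knows on which side of each corner $\xi-e$ lies. The rest of this section develops the tools common to all the proofs.

Call a $\Gamma$-estimator *regular* if $\Omega$ is finite, strongly convex and has a Lipschitz gradient. It suffices to prove our probability bounds for regular clipped estimators, for the following reason. Replace $\Omega$ by $\Omega_s+\lambda\|\cdot\|^2$, where $\Omega_s$ is its Moreau envelope. As $s\downarrow0$, the minimizer converges to the one for $\Omega+\lambda\|\cdot\|^2$, by monotone epi-convergence (Rockafellar and Wets 1998, Chap. 7). As $\lambda\downarrow0$, the latter converges to the least-norm minimizer of (1).

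The exceptional events in (2), (5) and (16) have the form $H(\mathbf y,\bar{\mathbf f})>cd$, with $c\ge0$ and $H$ continuous in $\bar{\mathbf f}$. Since $d$ is upper semicontinuous in $\bar{\mathbf f}$, Fatou's lemma carries bounds on their probabilities to pointwise limits. The same argument removes the clipping from any bound whose constants do not depend on the clipping level.

**Lemma 1** *Let $p$ be positive and continuous, and consider a regular $\Gamma$-estimator clipped at any finite level. Almost surely, $J_i:=\partial\bar f_i/\partial y_i$ belongs to $\{0,1\}$, and $J_i=1$ only if $r_i\in\Gamma$.*

*Let $G\in C^1(\mathbb R^2)$. Suppose that, for $e$ ranging over any compact set, $\sup_e|G(s,e)|\to0$ as $|s|\to\infty$ and $\sup_e|\partial_1G(s,e)|$ is integrable in $s$. Define*

$$Z_i:=\frac{\partial_1G(\xi_i,e_i)+J_i\,\partial_2G(\xi_i,e_i)}{p(\xi_i)}.$$

*Then $E\prod_{i\in S}Z_i=0$ for every nonempty set of indices $S$. Consequently,*

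$$E\prod_{i=1}^{\ell}(1+tZ_i)=1\qquad\text{for all }t\in\mathbb R.\tag{3}$$

*Proof* The optimum is characterized by $\mathbf a=\nabla\Omega(\mathbf f)$ and $a_i\in\partial V(y_i-f_i)$. For two data vectors, monotonicity of $\partial V$ gives

$$(\mathbf a-\mathbf a')^T(\mathbf f-\mathbf f')\le(\mathbf a-\mathbf a')^T(\mathbf y-\mathbf y').$$

By regularity, $\mathbf f$ is therefore a Lipschitz function of $\mathbf y$. The size of its Lipschitz constant will play no role.

Let $I_M:=\{i:y_i-f_i\in\Gamma\}$. If $j\notin I_M$, a small change of $y_j$ preserves the optimality conditions, so $\partial\mathbf f/\partial y_j=0$. The gradient of a Lipschitz function vanishes almost everywhere on each of its level sets. Applied to $y_i-f_i$, this gives $\partial f_i/\partial y_j=\mathbb 1\{i=j\}$ almost everywhere on $\{i\in I_M\}$. Clipping multiplies the gradient of $f_i$ by $0$ or $1$ almost everywhere. This proves the first assertion.

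Suppose first that $G(s,e)=0$ for large $|s|$, and let $u_i(\mathbf y):=G(\xi_i,e_i)$. These functions are Lipschitz. An off-diagonal derivative $\partial u_i/\partial y_j$ can be nonzero only if $i\notin I_M$ and $j\in I_M$. The Jacobian is thus triangular after reordering, and almost everywhere

$$\det\Big(\frac{\partial u_i}{\partial y_j}\Big)_{i,j\in S}=\prod_{i\in S}p(\xi_i)Z_i .$$

Fix the responses outside $S$ and relabel $S=\{1,\dots,k\}$. Each $u_i$ vanishes for large $|y_i|$, so the form $u_1\,du_2\wedge\dots\wedge du_k$ has compact support in $\mathbb R^k$. If the $u_i$ are smooth, Stokes' theorem shows that the determinant integrates to zero. The Lipschitz case follows by mollification and bounded convergence. Integrating over the remaining responses gives $E\prod_{i\in S}Z_i=0$.

In general, apply this to $\chi(s/n)G(s,e)$, where $\chi$ is a smooth cutoff equal to one near zero. The $i$th diagonal derivative becomes

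$$\chi(\xi_i/n)\,p(\xi_i)Z_i+n^{-1}\chi'(\xi_i/n)\,G(\xi_i,e_i).$$

The first term is dominated by an integrable function of $\xi_i$ alone, because $e_i$ is bounded and $J_i=1$ confines $\xi_i=r_i+e_i$ to a bounded set. The second is dominated by a function of $\xi_i$ whose integral tends to zero. We may therefore let $n\to\infty$. Expanding the product yields (3). □

Since $1+z\ge e^{z-z^2}$ for $|z|\le\frac12$, identity (3) and Markov's inequality give

$$P\Big(\sum_iZ_i>t\sum_iZ_i^2+\frac xt\Big)\le e^{-x}\tag{4}$$

whenever $t>0$ and $t|Z_i|\le\frac12$ for all $i$. The same holds for $-Z_i$. If $|Z_i|$ is at most a constant times $|e_i|$, the fluctuations are controlled by $R$ alone, with no dependence on $\ell$ or $d$.

## 3 An explicit validation loss for Gaussian noise

**Theorem 2** *Let the noise be $N(0,\sigma^2)$, and let $\Gamma\subset[-B\sigma,B\sigma]$ have at most $q$ points. For $\delta\in(0,1)$, define*

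$$\eta:=\frac{\delta}{4q(B+8)},\qquad\tau(r):=\min\Big\{1,\frac{\operatorname{dist}(r,\Gamma)}{\eta\sigma}\Big\},$$

$$\rho_\Gamma(r):=2\int_0^r s\,\tau(s)\,ds+2\sigma^2\big(1-\tau(r)\big).$$

*For every $\ell$, every $\boldsymbol\mu\in\mathbb R^\ell$, every unclipped $\Gamma$-estimator and every $x>0$,*

$$P\Big(|\Delta_{\rho_\Gamma}-R|>\delta R+\frac{17\sigma^2}{\delta\eta^2}\,x\Big)\le3e^{-x}.\tag{5}$$

*Proof* By rescaling, take $\sigma=1$. As explained in Sect. 2, we may assume that the estimator is regular and clipped at an arbitrary level.

Let $b\in C^1(\mathbb R^2)$, with $b$ and $\partial_1b$ bounded when the second argument is bounded. Write

$$b_i:=b(\xi_i,e_i),\qquad\dot b_i:=\partial_1b(\xi_i,e_i)+J_i\,\partial_2b(\xi_i,e_i).$$

Apply Lemma 1 to $G(s,e)=\Phi(s+tb(s,e))-\Phi(s)$, where $\Phi$ is the normal distribution function. Then

$$1+Z_i=(1+t\dot b_i)\exp\big(-t\xi_ib_i-t^2b_i^2/2\big).$$

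The product of these factors has mean one. Arguing as for (4), if $t>0$ and $t|\dot b_i|\le\frac12$ for all $i$, then

$$P\Big(\sum_i(\dot b_i-\xi_ib_i)>t\sum_i(b_i^2+\dot b_i^2)+\frac xt\Big)\le e^{-x}.\tag{6}$$

First take $b(s,e)=\int_{s-e}^s\tau$. Since $\tau$ vanishes on $\Gamma$, we have $J_i\tau(r_i)=0$, and hence $\dot b_i=\tau(\xi_i)-\tau(r_i)$. With $u:=1-\tau$, direct substitution gives

$$\rho_\Gamma(r_i)-\rho_\Gamma(\xi_i)-e_i^2=2(\dot b_i-\xi_ib_i)-D_i,\qquad D_i:=\int_0^{e_i}2v\,u(\xi_i-v)\,dv\ge0.\tag{7}$$

Here $|\dot b_i|\le1$ and $b_i^2+\dot b_i^2\le2e_i^2/\eta^2$. Apply (6) to $\pm b$ with $t=\delta\eta^2/8$. With probability at least $1-2e^{-x}$,

$$2\Big|\sum_i(\dot b_i-\xi_ib_i)\Big|\le\frac\delta2R+\frac{16x}{\delta\eta^2}.\tag{8}$$

It remains to bound $\sum_iD_i$. Let $m:=\int u\le q\eta$. Choose two cutoffs with values in $[0,1]$:

- a $C^1$ function $\theta$ with $|\theta'|\le1$, equal to one on $[-B-1,B+1]$ and to zero outside $[-B-3,B+3]$;
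- a continuous function $\chi$, equal to one on $[-1,1]$ and to zero outside $[-2,2]$.

Now take

$$b(s,e)=\int_0^e2v\,\chi(v)\,W_{\operatorname{sgn}e}(s-v)\,dv,\qquad W_+(s):=\theta(s)\int_{-\infty}^su,\quad W_-(s):=-\theta(s)\int_s^{\infty}u .$$

This function is $C^1$, satisfies $\partial_2b\ge0$, and vanishes for $|s|>B+5$. Moreover, $|W_\pm|\le m$ and $|W_\pm'-u|\le m$. The part of $D_i$ coming from $|v|>1$ is at most $2me_i^2$. Therefore

$$\dot b_i\ge D_i-3me_i^2,\qquad|\xi_ib_i|\le(B+5)me_i^2 .$$

Since $(B+8)m\le\delta/4$, it follows that $D_i\le\dot b_i-\xi_ib_i+\delta e_i^2/4$.

We also have $|b_i|\le2|e_i|$ and $|\dot b_i|\le6\min\{|e_i|,2\}$. Hence (6) with $t=\delta/160$ shows that, with probability at least $1-e^{-x}$,

$$\sum_iD_i\le\frac\delta2R+\frac{160x}{\delta}.$$

Combining this with (7), (8) and $\eta^{-2}\ge160$ proves (5). □

As $\eta\to0$, the criterion $\sum_i\rho_\Gamma(r_i)$ tends to the $C_p$ statistic $\sum_ir_i^2+2\sigma^2d$. For $\eta>0$, it also counts, with fractional weights, the points that are nearly marginal. A smoothed count of this kind was used for hard thresholding by Deledalle et al. (2013). Here the width does not shrink with $\ell$.

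## 4 Tuning of regularized kernel methods

### 4.1 Known noise distribution

Consider $M$ candidates, specified before the responses are seen. They may have different kernels, bias spaces, losses and regularization parameters. Candidate $j$ has corners in $\Gamma_j$, residuals $r_i^j$, error $R_j$ and marginal count $d_j$. Define

$$Q_{jk}:=\sum_i\rho_{\Gamma_j\cup\Gamma_k}(r_i^j)-\sum_i\rho_{\Gamma_j\cup\Gamma_k}(r_i^k),\qquad\hat\jmath\in\arg\min_j\max_kQ_{jk}.\tag{9}$$

If the candidates share the same $\Gamma$, as when $C$ and the kernel are tuned, this rule simply minimizes the training error $\sum_i\rho_\Gamma(r_i^j)$.

**Theorem 3** *Assume the setting of Theorem 1 or of Theorem 2, with $\delta\le\frac12$. Suppose that each $\Gamma_j\cup\Gamma_k$ satisfies the conditions imposed there on $\Gamma$. Let $A$ be the coefficient of $x$ in (2) or (5), respectively. For every $\alpha\in(0,1)$, with probability at least $1-\alpha$,*

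$$R_{\hat\jmath}\le(1+8\delta)\min_jR_j+8A\log\frac{3M^2}{\alpha}.\tag{10}$$

*Proof* Let $x=\log(3M^2/\alpha)$. By a union bound over ordered pairs, with probability at least $1-\alpha$,

$$|Q_{jk}-(R_j-R_k)|\le\delta(R_j+R_k)+2Ax\qquad\text{for all }j,k.$$

If $j_*$ minimizes $R_j$, then

$$(1-\delta)R_{\hat\jmath}-(1+\delta)R_{j_*}-2Ax\le Q_{\hat\jmath j_*}\le\max_kQ_{j_*k}\le2\delta R_{j_*}+2Ax.$$

Rearranging gives (10). □

For Gaussian noise, the order $\log M$ cannot be improved. Fixed vectors are $\Gamma$-estimators, and Fano's inequality imposes this price on a suitable family of them, even when $\boldsymbol\mu$ belongs to the family.

**Corollary 1** *Assume the noise and signal conditions of Theorem 1, with fits clipped at $B$ and $\bar\epsilon=B$, or those of Theorem 2, with $\bar\epsilon=B\sigma$. Consider SVR without bias, with any kernel satisfying $K(x,x)\le1$. Fix $a>0$ and $\delta\in(0,1)$. For $\ell\ge2$, rule (9) on a grid of polynomial size achieves*

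$$E\,R_{\hat\jmath}\le(1+\delta)\,E\inf_{0\le C\le\ell^a,\ 0\le\epsilon\le\bar\epsilon}R(C,\epsilon)+A'\log\ell,$$

*where $A'$ depends only on $p,B,a,\delta$.*

*Proof* Two SVR objectives $F,F'$ are $1$-strongly convex on $\mathcal H$. Their minimizers thus satisfy

$$\|g-g'\|_{\mathcal H}^2\le(F-F')(g')-(F-F')(g).$$

Changing only $C$ gives $\|g-g'\|_{\mathcal H}\le\ell|C-C'|$. Changing only $\epsilon$ gives $\|g-g'\|_{\mathcal H}^2\le2C\ell|\epsilon-\epsilon'|$.

Take mesh $\ell^{-2}$ in $C$ and $\ell^{-a-2}$ in $\epsilon$. Every fitted vector is then within Euclidean distance $3$ of a fitted vector from the grid. Hence

$$\min_jR_j\le(1+\delta')\inf R+9(1+1/\delta')\qquad\text{for every }\delta'>0.$$

Apply Theorem 3 with $q=4$ and accuracy $\delta'=\delta/17$, and integrate the tail bound (10). □

### 4.2 Unknown noise distribution

Let $\mathcal P$ be a family of even, positive, real-analytic densities that is compact for locally uniform convergence. An example is the family of Student laws with at least one degree of freedom, including the Gaussian, with scale in a compact subset of $(0,\infty)$.

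**Theorem 4** *Fix $\mathcal P$, $B$, $q$ and $\delta\in(0,1)$. There are a constant $A$ and a selection rule, using only the residuals and corners of the candidates, with the following property. Let $p\in\mathcal P$ and $\boldsymbol\mu\in[-B,B]^\ell$. Let the $M$ candidates be clipped at $B$, each with at most $q$ corners, all in $[-B,B]$. For every $\alpha\in(0,1)$, with probability at least $1-\alpha$,*

$$R_{\hat\jmath}\le(1+\delta)\min_jR_j+A\Big(\log\frac{2M}{\alpha}+\min_j\frac{(R_j+d_j)^2}{\ell}\Big).\tag{11}$$

The proof is in the Appendix. The new term is negligible when the best candidate satisfies $R=o(\ell)$ and $d^2=o(\ell R)$. This condition is of the same type as the one under which generalized cross-validation is optimal for ridge regression (Li 1986). It places no restriction on the other candidates, which may interpolate the data.

## 5 Examples

In this section the kernel matrix is the identity and there is no bias. SVR then gives

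$$f_i=\operatorname{sgn}(y_i)\min\{(|y_i|-\epsilon)_+,C\}.$$

In the first two examples, $\boldsymbol\mu=\mathbf 0$ and this estimator competes with the zero estimator, whose error is zero. For a suitable fixed $B$, rule (9) has bounded expected error. The $C_p$ rule prefers SVR when $\sum_iX_i<0$, where

$$X_i:=f_i^2-2y_if_i+2\sigma^2\,\mathbb 1\{\epsilon\le|y_i|\le\epsilon+C\}.$$

*Example 1 ($C_p$ with Gaussian noise)* Take $\sigma=1$, $\epsilon=0$ and $C=\ell^{-1/3}$. By Stein's identity, $EX_i=Ef_i^2\sim C^2$. Also, $\operatorname{Var}X_i\sim8p(0)C$ and $E|X_i|^3=O(C)$. Thus $\sum_iX_i$ is asymptotically normal, with mean and standard deviation both of order $\ell^{1/3}$. With probability bounded away from zero, $C_p$ selects an estimator with $R\sim\ell^{1/3}$. Bellec and Zhang (2021) give a related lower bound for general Lipschitz estimators.

*Example 2 ($C_p$ with non-Gaussian noise)* Let $p$ be even, positive, analytic and non-Gaussian, with finite variance $\sigma^2$. As $C\to0$,

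$$EX_i=4C\,h(\epsilon)+o(C),\qquad h(\epsilon):=\sigma^2p(\epsilon)-\int_\epsilon^\infty s\,p(s)\,ds.$$

The function $h$ integrates to zero on $(0,\infty)$, and it vanishes identically only for the Gaussian density. Hence $EX_i<0$ for some fixed $\epsilon$ and $C$. With probability tending to one, $C_p$ selects an estimator whose error is of order $\ell$.

*Example 3 (Quadratic loss)* Theorem 2 does not extend to all convex losses. Ridge regression with $C=1$ gives $\mathbf f=\mathbf y/2$. Let the noise be $N(0,1)$, and draw the $\mu_i$ independently from $N(0,3)$. The residuals then have exactly the law of the noise. Thus $\Delta_\rho=o(\ell)$ for every $\rho$ with $E|\rho(\xi)|<\infty$, although $R\sim\ell$.

*Example 4 (Laplace noise)* Theorem 1 does not extend to all positive continuous densities. Let $p(s)=e^{-|s|}/2$, $\boldsymbol\mu=\mathbf 0$ and $\epsilon=0$. Each residual is zero with probability $1-e^{-C}$, and otherwise has density $p$. By the law of large numbers, (2) would force the ratio

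$$\frac{(1-e^{-C})\big(\rho(0)-E\rho(\xi)\big)}{E\min\{\xi^2,C^2\}}$$

to stay in $[1-\delta,1+\delta]$ as $C\to0$. This is impossible.

*Example 5 (Unknown noise)* The last term in (11) cannot simply be deleted. Let $p$ be standard normal and $p_1(s):=\frac12p(s-1)+\frac12p(s+1)$. Noise $p_1$ with $\boldsymbol\mu=\mathbf 0$ produces the same data as noise $p$ with independent random signs $\mu_i$. In the first case, the zero estimator beats SVR with $\epsilon=0$ and a small fixed $C$ by an amount of order $\ell$. In the second case the order is reversed. For small $\delta$, no rule has a remainder $o(\ell)$ in both cases.

## 6 Conclusions

A kernel method with a piecewise linear loss leaves enough unused information in its training data to be validated on them. For a known positive analytic noise density and bounded regression function, fit and corners, this yields a tuning rule that is optimal up to a factor $1+\delta$ and a term of order $\log M$. The guarantee holds for every kernel and design. In the Gaussian case, the rule is an explicit modification of $C_p$ and needs no bound on the regression function.

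The results concern the error at the observed inputs, and they do not cover losses with curved parts, such as Huber's. The constants in Theorems 1 and 4 are not explicit and may be large. Quantitative versions for specific heavy-tailed laws, and a numerical study of the Gaussian criterion, remain to be carried out.

## Appendix

Both proofs use the following consequence of Lemma 1. Let the estimator be regular and clipped at $B$, with $\boldsymbol\mu\in[-B,B]^\ell$ and $\Gamma\subset[-B,B]$. Then $|e_i|\le2B$, and $J_i=1$ implies $|\xi_i|\le3B$. For $\rho\in C^1$ with bounded derivative, define

$$L(e):=E[\rho(\xi-e)-\rho(\xi)],\qquad T(c,e):=-E\big[(\rho'(\xi-e)+L'(e))\,\mathbb 1\{\xi-e\le c\}\big].$$

The function

$$G(s,e)=\int_{-\infty}^s\big(\rho(v-e)-\rho(v)-L(e)\big)p(v)\,dv$$

satisfies the assumptions of Lemma 1, and $\partial_2G(c+e,e)=T(c,e)$. Therefore (4) applies to

$$Z_i=\rho(r_i)-\rho(\xi_i)-L(e_i)+\frac{J_i\,T(r_i,e_i)}{p(\xi_i)}.\tag{12}$$

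The first three terms together are at most $2\|\rho'\|_\infty|e_i|$ in absolute value.

**Lemma 2** *Let $p$ be positive and real-analytic. For every nonempty open interval $I$ and every $\gamma>0$, there is $k_I\in C_c^\infty(I)$ such that*

$$\big|Ek_I(\xi-e)+2e\,P(\xi-e\in I)\big|\le\gamma|e|\qquad\text{for }|e|\le2B.\tag{13}$$

*Proof* We first show that the functions $U_k(e):=\int k(r)p(r+e)\,dr$, with $k\in C_c^\infty(I)$, are dense in $C^1[-2B,2B]$. Let $\nu$ be a continuous linear functional that annihilates them. It is a compactly supported distribution of order at most one.

The function $r\mapsto\nu(p(r+\cdot))$ vanishes on $I$. It is real-analytic, because $p$ extends holomorphically to a neighborhood of every compact interval. Hence it vanishes on $\mathbb R$. Taking Fourier transforms, the product of the transform of $p$ with the entire function $\omega\mapsto\nu(e^{\mathrm i\omega\,\cdot})$ is zero. The first factor is nonzero near the origin, so the second vanishes identically. Thus $\nu$ annihilates all polynomials, and $\nu=0$. Density follows from the Hahn–Banach theorem.

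Choose $k_n$ such that $U_{k_n}$ converges in $C^1$ to $-2eP(\xi-e\in I)$. Fix a nonzero $w_I\in C_c^\infty(I)$ with $w_I\ge0$, and subtract $U_{k_n}(0)\,w_I/U_{w_I}(0)$ from $k_n$. The limit is unchanged, and the approximation error now vanishes at $e=0$. For large $n$ its derivative is at most $\gamma$ in absolute value, which gives (13). □

*Proof of Theorem 1* We may assume that the estimator is regular.

*Step 1: marginal points.* Let $w$ be a smooth cutoff equal to one on $[-3B,3B]$ and supported in $[-3B-1,3B+1]$. Apply Lemma 1 with $G(s,e)=w(s)\,e|e|/2$. Then

$$Z_i=\frac{w'(\xi_i)\,e_i|e_i|}{2p(\xi_i)}+\frac{J_i|e_i|}{p(\xi_i)}.$$

The first term is $O(e_i^2)$, and $Z_i=O(|e_i|)$. By (4), with probability at least $1-e^{-x}$,

$$\sum_i\frac{J_i|e_i|}{p(\xi_i)}\le A_0(R+x).\tag{14}$$

The constant $A_0$ depends only on $B$ and on a lower bound for $p$ on $[-3B-1,3B+1]$.

*Step 2: construction of the loss.* Divide $(-B,B)$ into $N$ equal open intervals, and add the two half-lines $(-\infty,-B)$ and $(B,\infty)$. For each of these intervals, take $k_I$ satisfying (13) with $\gamma=N^{-2}$. Define

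$$\rho_\Gamma(r):=\int_0^r\sum_{I:\,I\cap\Gamma=\emptyset}k_I(s)\,ds.\tag{15}$$

This function is bounded and smooth, and $\|\rho_\Gamma'\|_\infty\le\max_I\|k_I\|_\infty$ for every $\Gamma$.

At most $q$ intervals are omitted, each of length $2B/N$. Each retained interval lies on one side of every $c\in\Gamma\cup\{+\infty\}$. For such $c$ and $|e|\le2B$, summing (13) gives

$$\big|E[\rho_\Gamma'(\xi-e)\,\mathbb 1\{\xi-e\le c\}]+2e\,P(\xi-e\le c)\big|\le\beta|e|,$$

$$\beta:=\frac{N+2}{N^2}+\frac{4qB}{N}\max_{[-3B,3B]}p .$$

The case $c=+\infty$ reads $|L'(e)-2e|\le\beta|e|$. It follows that

$$|L(e)-e^2|\le\beta e^2/2,\qquad|T(c,e)|\le2\beta|e|\quad(c\in\Gamma).$$

Fix $N$ so large that $\beta(\frac12+2A_0)\le\delta/2$.

*Step 3: conclusion.* For $\rho=\rho_\Gamma$, the variables (12) satisfy $|Z_i|\le A_1|e_i|$, with $A_1$ independent of $\Gamma$. Take

$$t:=\min\Big\{\frac{\delta}{2A_1^2},\frac1{4BA_1}\Big\}.$$

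By (4), $|\sum_iZ_i|\le\delta R/2+x/t$ with probability at least $1-2e^{-x}$. When (14) also holds,

$$|\Delta_{\rho_\Gamma}-R|\le\Big|\sum_iZ_i\Big|+\frac\beta2R+2\beta A_0(R+x)\le\delta R+\Big(1+\frac1t\Big)x .$$

This is (2). □

*Proof of Theorem 4* Here $A$ denotes constants that depend only on $\mathcal P,B,q,\delta$. Put $\delta':=\delta/16$. By Scheffé's lemma and compactness, the $L^1$ distance induces the topology of $\mathcal P$.

The densities in $\mathcal P$ are uniformly bounded above and below on compact intervals. We can therefore use one value of $N$ for all of them in the preceding proof, applied with $2q$ and $\delta'$. Call a family $(k_I)$ *admissible for $p$* if it satisfies (13) with $\gamma=N^{-2}$. That proof gives (2) for every admissible family, with a constant that depends on the family only through $\max_I\|k_I\|_\infty$.

*Step 1: a finite list of losses.* For $p_0\in\mathcal P$, choose $(k_I)$ satisfying (13) for $p_0$ with $\gamma/2$. With $w_I$ as in Lemma 2, set

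$$k_I[p]:=k_I-\frac{\int k_I\,p}{\int w_I\,p}\,w_I .$$

Then $k_I[p_0]=k_I$. The function $e\mapsto\int k_I[p](s-e)\,p(s)\,ds$ vanishes at zero. Its derivative and the probability $P(\xi-e\in I)$ depend continuously on $p$, uniformly in $e$. Hence $(k_I[p])$ is admissible for $p$ throughout a neighborhood of $p_0$.

Cover $\mathcal P$ by finitely many such neighborhoods $O_l$, with corresponding families $(k_I^l)$. Choose $a>0$ so that every ball of radius $a$ in $\mathcal P$ lies in some $O_l$.

Even functions in $C_c^\infty(\mathbb R)$ separate the elements of $\mathcal P$. By compactness, there are a finite set $\mathcal G$ of them and $a'>0$ such that, for $p,p'\in\mathcal P$,

$$\max_{g\in\mathcal G}\Big|\int g\,(p-p')\Big|\le a'\quad\Longrightarrow\quad\|p-p'\|_1<a.$$

Add to $\mathcal G$ the even parts of all the functions $k_I^l$ and $w_I$.

*Step 2: a pilot estimator.* For any fixed $\rho\in C^1$ with bounded derivative, the variables (12) are $O(|e_i|+J_i)$. Also, $\sum_iJ_i\le d$. Thus (4) gives, for every $\lambda>0$,

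$$P\Big(\Big|\Delta_\rho-\sum_iL(e_i)\Big|>\lambda R+A_{\rho,\lambda}(d+x)\Big)\le2e^{-x},\tag{16}$$

uniformly over $p\in\mathcal P$. By Sect. 2, this holds for all the candidates, regular or not.

Below, we use at most $AM^2$ probability bounds, each failing with probability at most $3e^{-x}$. Choose $1\le x\le A\log(2M/\alpha)$ so that they hold simultaneously with probability at least $1-\alpha$. We may assume $x\le\ell$, since otherwise (11) follows from $R_j\le4B^2\ell$.

For $\rho_0(r):=\sqrt{1+r^2}$, symmetry gives $L'(0)=0$. Hence $ce^2\le L(e)\le e^2/2$ on $[-2B,2B]$, with $c>0$ uniform over $\mathcal P$. Let $A_2:=A_{\rho_0,c/2}$, and let $j_0$ minimize

$$\sum_i\rho_0(r_i^j)+(A_2+1)d_j .$$

By (16), for every $j$,

$$\frac c2R_{j_0}+d_{j_0}\le R_j+(2A_2+1)d_j+2A_2x .$$

Therefore $R_{j_0}+d_{j_0}\le A(S+x)$, where $S:=\min_j(R_j+d_j)$.

*Step 3: estimating the density.* For $\rho=g\in\mathcal G$, symmetry gives $|L(e)|\le Ae^2$. Apply (16) to every candidate, and Hoeffding's inequality to $\sum_ig(\xi_i)$. This yields

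$$\max_{g\in\mathcal G}\Big|\frac1\ell\sum_ig(r_i^{j_0})-\int g\,p\Big|\le A\Big(\frac{S+x}{\ell}+\sqrt{\frac x\ell}\Big).$$

Regard the left-hand side as a function of the density. Choose $\hat p$ in a fixed countable dense subset of $\mathcal P$ that minimizes it to within $1/\ell$. Then $\kappa:=\max_{g\in\mathcal G}|\int g\,(\hat p-p)|$ satisfies

$$\ell\kappa^2\le A\big(x+S^2/\ell\big).\tag{17}$$

*Step 4: selection.* Choose $l$ such that $O_l$ contains the ball of radius $a$ around $\hat p$. Build $\hat\rho_\Gamma$ from $(k_I^l[\hat p])$ by (15), and apply rule (9) with these losses. This procedure uses neither $p$ nor $\alpha$.

If $\kappa>a'$, then (11) follows from (17) and $R_j\le4B^2\ell$. Otherwise $p\in O_l$, so the family $(k_I^l[p])$ is admissible for $p$. It belongs to a finite deterministic list. We include in our union bound inequality (2) for every admissible member of that list and every ordered pair of candidates.

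Let $\rho_\Gamma$ be built from $(k_I^l[p])$. The integrals $\int w_I\,p$ are bounded away from zero on $\mathcal P$, so $\|\hat\rho_\Gamma'-\rho_\Gamma'\|_\infty\le A\kappa$. For candidate $j$ and $\Gamma=\Gamma_j\cup\Gamma_k$, it follows that

$$|\Delta_{\hat\rho_\Gamma}-R_j|\le\delta'R_j+Ax+A\kappa\sqrt{\ell R_j}\le2\delta'R_j+A(x+\ell\kappa^2).$$

The deterministic part of the proof of Theorem 3, with $2\delta'$ in place of $\delta$, now gives (11) in view of (17). □
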